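# The sharp entropy coefficient for messages from exact Gaussian measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite message $W$ is formed from $k$ exact Gaussian measurements of a random vector, and an analyst holds $\ell$ further independent measurements. For $\ell>k$, we prove that the message tells the analyst at most $H(W)/(\ell-k+2)+O_\ell(\log(2+H(W)))$ nats about the vector, for every prior and in every dimension. The coefficient is optimal in each dimension above $\ell$. For $\ell=k$ and dimension above $k$, the predicted coefficient $1/2$ fails: a Besicovitch construction rules out every coefficient below one. We also give a prior-free bound with absolute constants for $\ell\ge4k$. It shows that, for each $\gamma>0$, a learner with $M$ bits reading $T$ exact Gaussian measurements gains at most $(1/2+\gamma)T+O_\gamma(\sqrt M)$ nats beyond what $O_\gamma(\sqrt M)$ independent measurements reveal.

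## 1 Introduction

Let $S$ be a random vector in $\mathbb R^d$ with an arbitrary Borel law $p$. Independently draw standard Gaussian matrices $A$ and $B$ with $k\ge1$ and $\ell\ge1$ rows. A sender sees $(A,AS)$ and draws a finite-valued message $W$ from a Borel kernel of these data, using fresh randomness. An analyst sees $(B,BS)$. We call this a *block experiment* and study
$$\mathcal I=I(S;W\mid B,BS),$$
measured in nats.

Trivially $\mathcal I\le H(W)$. One expects a loss, since the analyst does not know $A$ and part of the message must describe it. What fraction of a long message can be new information about $S$ when the prior is chosen as favorably as possible? We determine this fraction for all row counts below the dimension.

### Related information and memory bounds

The quantity $\mathcal I$ comes from OpenAI's paper on posterior replicas [9, Theorem 1.1]. For large $d$, $k=2\lfloor d/16\rfloor$, $\ell=4k$, and a prior with density at most $L$ relative to the uniform law on the sphere, it proves
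$$\mathcal I\le \frac{H(W)}{k+1}+Cd+C\log(2+\log L).\tag{1}$$
It deduces that learners with $o(d^2)$ bits need $\Omega(d\log(1/\epsilon))$ exact samples for accuracy $\epsilon$. Two companion papers prove related bounds for spherical and cube priors, also with row counts proportional to $d$ [8, 10].

Earlier memory–sample bounds include those of Raz for parities [14] and of Sharan, Sidford, and Valiant for regression with small noise [15]. Pensia et al. recently treated testing problems with a hidden direction [11]. Each of these works concerns a specified family of signals. Here the prior is unrestricted and may be singular.

### The coefficient for one block

**Theorem 1.1 (Sharp coefficient for arbitrary priors).** Let $\ell>k$. Every block experiment, in every dimension, satisfies
$$\mathcal I\le\frac{H(W)}{\ell-k+2}+C_\ell\log(2+H(W)),\tag{2}$$
where $C_\ell$ depends only on $\ell$. For every $d>\ell$ there are a prior on $\mathbb R^d$ and messages with $H(W)\to\infty$ such that
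$$\mathcal I\ge\frac{H(W)}{\ell-k+2}-C_\ell\log(2+H(W)).\tag{3}$$

At $\ell=k$ the formula suggests the coefficient $1/2$, but the prior can then no longer be ignored. Let $\mathcal F(\alpha,L)$ be the class of probabilities on the closed unit ball of some Euclidean space that satisfy the Frostman condition
$$p(\mathbb B(x,r))\le Lr^\alpha\qquad\text{for every closed ball }\mathbb B(x,r).$$

**Theorem 1.2 (Equal row counts).** Let $\ell=k<d$ and $1/2\le\theta<1$. Let $\Delta_\theta(L)$ be the supremum of $\mathcal I-\theta H(W)$ over block experiments in $\mathbb R^d$ with prior in $\mathcal F(k+1,L)$. Then
$$c_{k,\theta}\log\log L\le\Delta_\theta(L)\le C_k\log\log L$$
for all $L\ge L_0(k,\theta)$, with $c_{k,\theta}>0$.

For $d>\max\{k,\ell\}$, let $\theta^*(k,\ell)$ be the infimum of the $\theta$ for which $\mathcal I-\theta H(W)$ is bounded above over all block experiments in $\mathbb R^d$. The two theorems give
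$$\theta^*(k,\ell)=\begin{cases}1,&\ell\le k,\\[2pt] \dfrac1{\ell-k+2},&\ell>k.\end{cases}\tag{4}$$
Thus one extra row for the analyst lowers the coefficient from $1$ to $1/3$, and the value $1/2$ never occurs.

We do not track the growth of $C_\ell$ or decide whether the logarithm in (2) can be removed. The next bound gives up the best coefficient in exchange for absolute constants.

**Theorem 1.3 (Absolute constants).** If $\ell\ge4k$, every block experiment, in every dimension, satisfies
$$\mathcal I\le\frac{H(W)}{k+1}+\frac k2+Ck\Big(\frac k\ell\Big)^{1/4}+C\log\ell,$$
where $C$ is absolute.

At $\ell=4k$ this gives $\mathcal I\le H(W)/(k+1)+Ck$. Hence (1) holds without its last term and without any hypothesis on the prior. By Theorem 1.2, a term of that form is nevertheless necessary for Frostman priors when $\ell=k$.

### A streaming consequence

A learner with $M\ge1$ bits has states $V_0,\dots,V_T$, each taking at most $2^M$ values. The state $V_0$ is independent of the signal and rows. The state $V_j$ is drawn from a Borel kernel of $(j,V_{j-1},X_j,\langle X_j,S\rangle)$, where the $X_j$ are fresh standard Gaussian rows. The output is drawn from a kernel of $V_T$.

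**Corollary 1.4 (Arbitrary signal classes).** For each $\gamma>0$ there is $C_\gamma$ such that the following hold in every dimension.

(i) For every prior and learner, an independent $B$ with $\ell\ge C_\gamma\sqrt M$ rows satisfies
$$I(S;V_T\mid B,BS)\le(\tfrac12+\gamma)T+C_\gamma\sqrt M.$$

(ii) Let $0<\epsilon\le1/2$, and let $\mathcal K$ be a finite subset of the unit ball with pairwise distances above $4\epsilon$. Suppose the learner recovers each signal within distance $\epsilon$ of $\mathcal K$ to Euclidean error $\epsilon$, with probability at least $1-\delta$. Then
$$(\tfrac12+\gamma)T\ge(1-\delta)\log|\mathcal K|-C_\gamma\sqrt M\log(2/\epsilon).$$

### Localization, replicas, and Perron trees

We first write the prior as a mixture of rescaled Frostman measures. The mixture maximizes a likelihood, and the Frostman bound is the optimality condition familiar from nonparametric mixture estimation [7]. Revealing the mixture label costs a bounded amount given $(B,BS)$. The idea of revealing a cell or radius to restore spread, and of predicting it from a side projection, appears in [8, 10]. The new point is that our cost depends on neither the prior nor the dimension.

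We then use the replica inequality and equal-label likelihood of [9]; the latter is related to Drury's identity [3]. Cancelling simplex heights by a projected test, with a mixture over scales, is also an idea of [9]. Our test accommodates $\ell-k+2$ replicas and avoids the operator norm of $A$. For $\ell>k$, the Fourier energy method for projections [5, 12] shows that a message is insensitive to very fine scales. This removes the remaining prior cost.

The obstruction at $\ell=k$ is the Besicovitch–Perron tree [2, 13], in the digit form used by Keich [6]. As in Fefferman's counterexample [4], we use both its compression in one range and its disjointness in another.

Section 2 gives the approximation lemmas, and Section 3 constructs the mixture. Section 4 introduces replicas and proves Theorem 1.3. Sections 5 and 6 prove the upper bounds in Theorems 1.2 and 1.1. Section 7 proves both lower bounds, and Section 8 treats streaming.

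## 2 Regular priors and perturbations of the signal

Since $B$ is independent of $(S,W)$,
$$\mathcal I=H(W\mid B,BS)-H(W\mid S).\tag{5}$$
In particular, $\mathcal I$ does not increase with $\ell$. Embedding $\mathbb R^d$ in a larger space, with a kernel that ignores the new columns, preserves $\mathcal I$ and $H(W)$. So does replacing $S$ by $(S-c)/r$ and the kernel $\phi(A,y)$ by $\phi(A,Ac+ry)$.

We write $|\cdot|$ for the Euclidean norm. We use the entropy variational inequality
$$\mathbb E_P\log F\le D_{\rm KL}(P\|P')+\log\mathbb E_{P'}F\tag{6}$$
for $F\ge0$ whose logarithm has $P$-integrable negative part.

For $0\le\varepsilon\le1/2$, put $\mu_N(\varepsilon)=\varepsilon\log N+h_2(\varepsilon)$, where $h_2$ is binary entropy. Suppose two laws of $(W,X)$ are within total variation $\varepsilon$, and $W$ takes $N$ values. Then their values of $H(W\mid X)$ differ by at most $\mu_N(\varepsilon)$; compare [1]. To see this, write both laws as mixtures with a common component of weight $1-\varepsilon$. The conditional entropy of each mixture exceeds the average over its two components by an amount in $[0,h_2(\varepsilon)]$.

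**Lemma 2.1 (Perturbing the signal).** Let $\phi_w$ be the message kernel, and put $g_w(s)=\mathbb E\,\phi_w(A,As)$. Let $S'=S+G$, with $G$ independent of the experiment, and form $W'$ from $(A,AS')$ with the same kernel. Let $E$ be a set of $N$ symbols with $\eta=\mathbb P\{W\in E\}>0$. If
$$\sum_{w\in E}\mathbb E|g_w(S')-g_w(S)|\le\varepsilon\eta,\qquad\varepsilon\le\tfrac12,$$
then $\mathbb P\{W'\in E\}\ge\eta/2$ and
$$I(S;W\mid B,BS,W\in E)\le I(S';W'\mid B,BS',W'\in E)+2\mu_N(\varepsilon).$$

*Proof.* Restrict the laws of $(S,G,B,W)$ and $(S,G,B,W')$ to symbols in $E$. The restrictions have densities $g_w(S)$ and $g_w(S')$ relative to the law of $(S,G,B)$ times counting measure. Their masses therefore differ by at most $\varepsilon\eta$, and their normalizations are within total variation $\varepsilon$.

Under the first normalized law, $G$ is independent of $(S,B,W)$. By (5), the left side is at most $H(W\mid B,BS')-H(W\mid S,G)$. Passing to the second law changes each term by at most $\mu_N(\varepsilon)$. Under that law $H(W'\mid S,G)=H(W'\mid S')$, and (5) applies again. ∎

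Call a prior *regular* if it has bounded support and bounded Lebesgue density in a dimension $d\ge\ell+3$.

**Lemma 2.2 (Regular approximation).** For every block experiment there are experiments with regular priors such that $H(W_n)\to H(W)$ and $\liminf\mathcal I_n\ge\mathcal I$. If $p\in\mathcal F(\alpha,L)$, their priors can be taken in $\mathcal F(\alpha,2L)$.

*Proof.* Embed in a dimension $d\ge\ell+3$ and condition $S$ on a large ball. Approximate the kernel by a continuous map in $L^1$ of the law of $(A,AS)$, and project its values onto the probability simplex. These steps change the law of $(S,B,W)$ arbitrarily little in total variation. The changes in $H(W)$ and in both terms of (5) are therefore also arbitrarily small.

Each $g_w$ is now continuous. Apply Lemma 2.1 with $E$ the whole alphabet and $G$ uniform on $\mathbb B(0,\delta)$, and let $\delta\to0$. Embedding and convolution preserve the Frostman bound. Dividing the signal by $1+\delta$ restores support in the unit ball and multiplies $L$ by $(1+\delta)^\alpha$. ∎

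## 3 Frostman mixtures and their conditional cost

This section reduces a regular prior to Frostman priors with constant one.

**Proposition 3.1 (Localization).** Let $p$ be regular and $0<\alpha<\ell$. There is a random pair $Z=(c,r)$, drawn from a kernel of $S$, such that the law of $(S-c)/r$ given $Z$ belongs to $\mathcal F(\alpha,1)$ almost surely, and
$$I(S;Z\mid B,BS)\le\kappa(\alpha,\ell):=\frac\alpha2\log\frac{e\ell}\alpha+\log\frac{\Gamma(\frac\alpha2+1)\Gamma(\frac{\ell-\alpha}2)}{\Gamma(\frac\ell2)}.$$

*Proof.* For $z=(c,r)\in\mathbb R^d\times(0,\infty)$, put $\psi_z=r^{-\alpha}\mathbf 1_{\mathbb B(c,r)}$. The map $z\mapsto\psi_z$ is continuous into $L^1(p)$. Its norm is at most $\min\{C_pr^{d-\alpha},r^{-\alpha}\}$, and it vanishes when the ball misses the support. It thus extends continuously, by zero, to the one-point compactification of the parameter space.

For a probability $q$ on this compact space, set $\Psi_q=\int\psi_z\,q(dz)$. The map $q\mapsto\Psi_q$ is continuous from the weak topology into $L^1(p)$. Fatou's lemma, applied to $\Psi_q-\log\Psi_q\ge0$, shows that $\int\log\Psi_q\,dp$ is upper semicontinuous. Choose a maximizer $q$ and write $\Psi=\Psi_q$. A ball containing the support gives a finite value, so $0<\Psi<\infty$ holds $p$-almost everywhere. There is no mass at infinity, since deleting it and renormalizing would increase the objective.

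Comparison with $(1-\varepsilon)q+\varepsilon\delta_z$ gives
$$\int\varepsilon^{-1}\log\big(1+\varepsilon(\psi_z/\Psi-1)\big)\,dp\le0.$$
For $\varepsilon\le1/2$ the integrand is at least $-2$. Fatou's lemma yields $\int\psi_z/\Psi\,dp\le1$ for every $z$. Equivalently, the measure $\tilde p=p/\Psi$ satisfies
$$\tilde p(\mathbb B(x,\rho))\le\rho^\alpha\qquad\text{for all }x,\rho.\tag{7}$$

Give $(Z,S)$ the law $q(dz)\psi_z(s)\tilde p(ds)$. Its second marginal is $p$. Since its total mass is one, $\int\psi_z\,d\tilde p=1$ for $q$-almost every $z$. The conditional law of $S$ is therefore $\psi_z\tilde p$, and (7) proves the Frostman assertion.

To bound the cost, put $\lambda=\alpha/\ell$ and
$$\chi_z=r^{-\alpha}\exp\Big(-\frac{\lambda|BS-Bc|^2}{2r^2}\Big),\qquad X=\int\chi_z\,q(dz).$$
Both are functions of $(B,BS)$. Gaussian integration, (7), and the beta integral give
$$\mathbb E\frac X{\Psi(S)}=\iint r^{-\alpha}\Big(1+\frac{\lambda|s-c|^2}{r^2}\Big)^{-\ell/2}\tilde p(ds)\,q(dz)$$
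$$\le\int_0^\infty(1+\lambda x^2)^{-\ell/2}\alpha x^{\alpha-1}dx=\lambda^{-\alpha/2}\,\frac{\Gamma(\frac\alpha2+1)\Gamma(\frac{\ell-\alpha}2)}{\Gamma(\frac\ell2)}.$$
Thus $\chi_zq(dz)/X$ is a probability kernel of $(B,BS)$. Conditional mutual information is at most the mean divergence of the law of $Z$ given $S$ from any such kernel. Hence
$$I(S;Z\mid B,BS)\le\mathbb E\frac{\lambda|B(S-c)|^2}{2r^2}+\mathbb E\log\frac X{\Psi(S)}.$$
The first term is at most $\alpha/2$ because $|S-c|\le r$. Jensen's inequality bounds the second. ∎

Stirling's formula shows that, uniformly for $1\le\alpha\le4\ell/5$,
$$\kappa(\alpha,\ell)=\frac\alpha2+\frac{\ell-\alpha}2\log\Big(1-\frac\alpha\ell\Big)+\frac12\log\alpha+O(1)\le\frac{\alpha^2}{2\ell}+\frac12\log\alpha+C.\tag{8}$$

Draw $Z$ independently of $(A,B,W)$ given $S$. The chain rule gives
$$\mathcal I\le\kappa(\alpha,\ell)+I(S;W\mid Z,B,BS).\tag{9}$$
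Given $Z$, and after rescaling, the last term belongs to a block experiment with prior in $\mathcal F(\alpha,1)$. The average message entropy of these experiments is $H(W\mid Z)\le H(W)$.

## 4 Posterior replicas and inverse affine volumes

### 4.1 Two earlier results

Let $p$ be regular, $m\ge1$, $k+m\le\ell+1$, and $t=m+1$. Put $Y=AS$. Given $(A,Y)$, draw $S_0,\dots,S_m$ from the posterior of $S$, independently of each other and of $W$. Let $Q$ be the law of this tuple together with $A$. Define
$$\delta_i(s)=\operatorname{dist}\big(s,\operatorname{aff}(S_0,\dots,S_{i-1})\big),\qquad\rho_i=\delta_i(S_i),\qquad J=\prod_{i=1}^m\rho_i.$$
Under a reference law $R$, the tuple has law $p^{\otimes t}$. Given the tuple, the rows of $A$ are independent standard Gaussians in the orthogonal complement of the differences $S_i-S_0$.

We use two results of [9].

*Equal-label likelihood* [9, Corollary 3.4]. If $p$ has bounded density relative to standard Gaussian measure and $k+m\le d-2$, then
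$$\frac{dQ}{dR}=(2\pi)^{-km/2}J^{-k}p_A(AS_0)^{-m}.\tag{10}$$
Here $p_A$ is the jointly measurable density of $AS$ given $A$ constructed there. Our regular priors meet both hypotheses.

*Replica inequality* [9, Lemma 3.1]. Suppose that $W$ is finite-valued, all $t$ pairs $(S_i,W)$ have the same law, and $B$ is independent of the tuple and $W$. Let $K_0<\infty$ be the divergence of the tuple law from the product of its marginals. Let $K_0'$ be the same quantity for $(BS_i)_i$ given $B$, averaged over $B$. Then
$$tI(S_0;W\mid B,BS_0)\le H(W)+K_0-K_0'.\tag{11}$$

### 4.2 Correlation on a message event

**Lemma 4.1 (Inverse volumes).** Let $p\in\mathcal F(\alpha,L)$, not necessarily regular. Suppose $1\le m\le\alpha$ and $0<\beta<a:=\alpha-m+1$. With $\Lambda=L(9e\alpha/m)^{m/2}$,
$$\int J^{-\beta}dp^{\otimes(m+1)}\le\Big(\frac{\Lambda a}{a-\beta}\Big)^m.$$

*Proof.* Let $F$ be an affine space of dimension $j\le m-1$. Let $0<\rho\le1$ and $\sigma=\sqrt{m/\alpha}$. The projection of the unit ball onto $F$ has a $\sigma\rho$-net with at most $(3/(\sigma\rho))^j$ points. Balls of radius $\rho\sqrt{1+\sigma^2}$ about these points cover the part of the unit ball within distance $\rho$ of $F$. Therefore
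$$p\{\operatorname{dist}(\cdot,F)\le\rho\}\le L(3/\sigma)^me^{m/2}\rho^{\alpha-j}\le\Lambda\rho^a.$$
Tail integration gives $\int\operatorname{dist}(s,F)^{-\beta}p(ds)\le\Lambda a/(a-\beta)$. Apply this to the points of the tuple from last to first. ∎

Now suppose that $p\in\mathcal F(\alpha,L)$ is regular and $a>k$. Fix a set $E$ of symbols with $\mathbb P\{W\in E\}=e^{-b}>0$. A star denotes conditioning on $W\in E$. Jensen's inequality gives
$$\mathbb E_*\log f\le b+\log\mathbb Ef\qquad(f\ge0).\tag{12}$$
Define
$$h=-\mathbb E_*\log p_A(Y),\qquad\Xi=-\mathbb E_*\log J.$$
Let $K$ be the divergence of the starred tuple law from $p^{\otimes t}$. Let $K'$ be the divergence between the images of these two laws under $B$, averaged over $B$. Finally, let $D$ be the mean conditional divergence of the law of $A$ given the tuple under $Q_*$ from that under $R$. Thus $D_{\rm KL}(Q_*\|R)=K+D$.

**Lemma 4.2 (Conditional replica bounds).** The logarithms defining $h$ and $\Xi$ are integrable. For $k<\beta<a$,
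$$K+D\le b+m\big(h-\tfrac k2\log2\pi\big)+k\Xi,\tag{13}$$
$$(\beta-k)\Xi\le b+m\big(h-\tfrac k2\log2\pi\big)+m\log\frac{\Lambda a}{a-\beta},\tag{14}$$
$$tI(S;W\mid B,BS,W\in E)\le H(W\mid W\in E)+K-K'.\tag{15}$$

*Proof.* Formula (10) with two replicas gives $\mathbb Ep_A(Y)=(2\pi)^{-k/2}\iint|s-s'|^{-k}dp\,dp<\infty$. Put $\varpi(y)=(1+|y|^2)^{-k}$. Then
$$\mathbb E\frac{\varpi(Y)}{p_A(Y)}\le\int\varpi<\infty,\qquad\mathbb E(1+|Y|^2)\le1+k.\tag{16}$$
These bounds make both parts of $\log p_A(Y)$ integrable. Next, (10) and Lemma 4.1 give
$$\mathbb E\big[p_A(Y)^mJ^{k-\beta}\big]=(2\pi)^{-km/2}\int J^{-\beta}dp^{\otimes t}<\infty.$$
Since $J\le2^m$, this makes $\log J$ integrable. Applying (12) to the same variable proves (14). The bound $dQ_*/dQ\le e^b$ and (10) prove (13).

Let $p_*\le e^bp$ be the common starred marginal of the replicas. Their starred total correlations are
$$K_0=K-tD_{\rm KL}(p_*\|p),\qquad K_0'=K'-t\,\mathbb E_BD_{\rm KL}(B_\#p_*\|B_\#p).$$
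Data processing gives $K_0-K_0'\le K-K'$. The hypotheses of (11) survive conditioning on $W\in E$, which proves (15). ∎

### 4.3 The bound with absolute constants

*Proof of Theorem 1.3.* Put $\lambda=\ell/k\ge4$, $\alpha=2k\lambda^{1/3}$, and $m=k$. Then $3k\le\alpha\le4\ell/5$ and $a-k\ge\alpha/3$.

First take a regular prior in $\mathcal F(\alpha,2)$ and let $E$ be the whole alphabet. Since $\mathbb E|Y|^2\le k$, Gaussian maximum entropy gives $h\le\frac k2\log(2\pi e)$. Choose $\beta=(a+k)/2$, so that $\beta-k\ge\alpha/6$ and $a/(a-\beta)\le6$. By (14),
$$\Xi\le\frac6\alpha\Big(\frac{k^2}2+k\log(6\Lambda)\Big)\le Ck\lambda^{-1/3}\log\lambda\le Ck\lambda^{-1/4}.$$
By (13), $K\le k^2/2+Ck^2\lambda^{-1/4}$. Since $K'\ge0$, (15) gives
$$\mathcal I\le\frac{H(W)}{k+1}+\frac k2+Ck\lambda^{-1/4}.$$

Lemma 2.2 extends this to every prior in $\mathcal F(\alpha,1)$. For a general regular prior, apply (9); by (8), its cost is at most $2k\lambda^{-1/3}+C\log\ell$. A second use of Lemma 2.2 removes regularity. ∎

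## 5 A height test with $\ell-k+2$ replicas

To reach the sharp coefficient we retain the projected correlation $K'$. In this section $C$ depends only on $\ell$.

**Proposition 5.1 (Cancellation of heights).** Let $\ell\ge k$, and let $p\in\mathcal F(\ell+1,L)$ be regular. If $\mathbb P\{W\in E\}=e^{-b}$, then
$$I(S;W\mid B,BS,W\in E)\le\frac{H(W\mid W\in E)}{\ell-k+2}+C\big[b+\log(2+\log L)\big].$$

*Proof.* Use Section 4.2 with $m=\ell-k+1$ and $\alpha=\ell+1$, so that $a=k+1$. By (15), it suffices to bound $K-K'$.

*The height scales.* For $n\ge0$, put $r_n=2^{1-n}$ and $\omega_n=1/((n+1)(n+2))$. The weights $\omega_n$ sum to one. Define $n_i\ge0$ by $r_{n_i}/2<\rho_i\le r_{n_i}$. Equations (12) and (16) give
$$-\mathbb E_*\log\varpi(Y)\le C(1+b),\qquad h\le C(1+b).\tag{17}$$
Then (14), with $\beta=k+1/2$, yields
$$\sum_i\mathbb E_*n_i\le m+\frac\Xi{\log2}\le C(1+b+\log L).\tag{18}$$

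*The projected test.* For $1\le i\le m$, choose a $k\times\ell$ matrix $P_i$ with orthonormal rows perpendicular to the vectors $B(S_j-S_0)$, $j<i$. This is possible because $\ell-(i-1)\ge k$. Gram–Schmidt makes $P_i$ a measurable function of those vectors.

Given the tuple, $P_i$ depends only on the restriction of $B$ to the span of the $S_j-S_0$, $j<i$. The restriction to the orthogonal complement is independent of it. Hence, for fixed $s$ and given the tuple,
$$P_iB(s-S_0)\sim N\big(0,\delta_i(s)^2I_k\big).\tag{19}$$
Define
$$e_{i,n}(s)=\exp\Big(-\frac{|P_iB(s-S_0)|^2}{2r_n^2}\Big),\qquad\Theta_i=\sum_{n\ge0}\omega_n\frac{e_{i,n}(S_i)}{\int e_{i,n}\,dp}.$$
The variable $\Theta_i$ is a function of $(B,BS_0,\dots,BS_i)$. Under $p^{\otimes t}$, it has mean one given $B$ and the preceding signals. The product $\prod_i\Theta_i$ therefore has mean one.

Keep only the term $n=n_i$ in $\Theta_i$. Its logarithm is at least $\log\omega_{n_i}+\log e_{i,n_i}(S_i)$, which is integrable. So (6) gives $K'\ge\sum_i\mathbb E_*\log\Theta_i$. By (19), $\mathbb E_*\log e_{i,n_i}(S_i)\ge-k/2$ and
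$$\mathbb E_B\int e_{i,n_i}\,dp=r_{n_i}^kT_i,\qquad T_i:=\int\big(r_{n_i}^2+\delta_i(s)^2\big)^{-k/2}p(ds).$$
Here $8^{-k/2}\le T_i\le r_{n_i}^{-k}$, so $\log T_i$ is integrable. Jensen's inequality in $B$ and the bound $r_{n_i}<2\rho_i$ now give
$$K'\ge k\Xi-\sum_i\mathbb E_*\big[\log T_i+2\log(n_i+2)\big]-C.\tag{20}$$

*Comparison with the actual labels.* Given the tuple, let $\nu_i$ be the probability proportional to $(r_{n_i}^2+\delta_i^2)^{-k/2}p$. Put
$$u_i=\int\frac{|A(s-S_0)|^2}{r_{n_i}^2+\delta_i(s)^2}\,\nu_i(ds),\qquad M_n(A,y)=\int\big(r_n^2+|As-y|^2\big)^{-k/2}p(ds).$$
Since $Y=AS_0$ and $x\mapsto x^{-k/2}$ is convex and decreasing,
$$\frac{M_{n_i}(A,Y)}{T_i}=\int\Big(\frac{r_{n_i}^2+|A(s-S_0)|^2}{r_{n_i}^2+\delta_i(s)^2}\Big)^{-k/2}\nu_i(ds)\ge(1+u_i)^{-k/2}.\tag{21}$$
Under $R$, given the tuple, $A(s-S_0)$ is a centered isotropic Gaussian with coordinate variance at most $\delta_i(s)^2$. By Jensen's inequality in $\nu_i$, the conditional mean of $e^{u_i/4}$ is at most $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$. Applying (6) given the tuple and averaging yields
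$$\mathbb E_*u_i\le4D+2k.\tag{22}$$

Next, split the integral over $y$ at $|As-y|=1$ to obtain
$$\int M_n(A,y)\varpi(y)\,dy\le\int_{|z|\le1}(r_n^2+|z|^2)^{-k/2}dz+\int\varpi\le C(n+1).$$
Before conditioning on $W$, the label has density $p_A$. Therefore
$$\mathbb E\sum_n\frac{\omega_nM_n(A,Y)\varpi(Y)}{(n+1)p_A(Y)}\le C.$$
Keep the term $n=n_i$ and use (12) and (17). Together with (21) and (22), this gives
$$\mathbb E_*\log T_i\le-h+3\,\mathbb E_*\log(n_i+2)+\frac k2\log(1+2k+4D)+C(1+b).\tag{23}$$

*Cancellation.* Insert (23) in (20), and subtract the result from (13). The terms $mh$ and $k\Xi$ cancel, leaving
$$K-K'\le5\sum_i\mathbb E_*\log(n_i+2)+\Big[\frac{km}2\log(1+2k+4D)-D\Big]+C(1+b).$$
The bracket is bounded above uniformly in $D\ge0$. Jensen's inequality and (18) bound the sum by $C[b+\log(2+\log L)]$. ∎

Take $\ell=k$ and let $E$ be the whole alphabet. With Lemma 2.2, the proposition proves the upper bound in Theorem 1.2.

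## 6 Smoothing and removal of the prior cost

Proposition 3.1 supplies Frostman exponents below $\ell$, whereas Proposition 5.1 needs the exponent $\ell+1$. We bridge the gap by adding a small random vector to the signal. This barely affects the message once the exponent exceeds $k$, and such an exponent is available when $\ell>k$.

**Lemma 6.1 (Stability under small shifts).** Let $p\in\mathcal F(k+\frac12,1)$, let $\phi$ be Borel with values in $[0,1]$, and put $g(s)=\mathbb E\,\phi(A,As)$. For $|v|\le1$,
$$\int|g(s+v)-g(s)|\,p(ds)\le C_k|v|^{1/(2k+8)}.$$

*Proof.* Let $f(s)$ be the sign of $g(s+v)-g(s)$. Let $\nu_A$ be the image of the signed measure $fp$ under $A$, and put $\mathcal E_A=\int_{\mathbb R^k}|\xi|^{1/4}|\widehat\nu_A(\xi)|^2d\xi$. Gaussian integration and Lemma 4.1 with $m=1$ give
$$\mathbb E\,\mathcal E_A\le\iiint|\xi|^{1/4}e^{-|\xi|^2|s-s'|^2/2}\,d\xi\,dp\,dp=C_k\iint|s-s'|^{-k-1/4}dp\,dp\le C_k.$$
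Thus $\nu_A$ almost surely has an $L^2$ density. By Plancherel's theorem and $|e^{ix}-1|^2\le4|x|^{1/4}$,
$$\mathbb E\|\nu_A(\cdot-Av)-\nu_A\|_2\le C_k\,\mathbb E\big[|Av|^{1/8}\mathcal E_A^{1/2}\big]\le C_k|v|^{1/8}.$$

The integral in the statement equals
$$\mathbb E\int\phi(A,y)\big[\nu_A(y-Av)-\nu_A(y)\big]\,dy.$$
By Cauchy–Schwarz, the region $|y|\le\rho$ contributes at most $C_k\rho^{k/2}|v|^{1/8}$. Its complement contributes at most $\mathbb P\{|A(S+v)|>\rho\}+\mathbb P\{|AS|>\rho\}\le5k/\rho^2$. Take $\rho=|v|^{-1/(4k+16)}$. ∎

*Proof of the upper bound in Theorem 1.1.* Put $t=\ell-k+2$. Suppose first that $p\in\mathcal F(k+\frac12,1)$ and $d\ge\ell+3$. For $j\ge1$, let
$$E_j=\{w:e^{-j}<\mathbb P\{W=w\}\le e^{1-j}\},\qquad\eta_j=\mathbb P\{W\in E_j\}.$$
A nonempty class has $|E_j|\le e^j$ and $\eta_j\ge e^{-j}$.

Fix a nonempty class. Let $G$ be uniform on the centered ball of radius $\delta=e^{-C_1j}$, with $C_1=C_1(k)$ large. Lemma 6.1 gives
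$$\sum_{w\in E_j}\mathbb E|g_w(S+G)-g_w(S)|\le e^{-2j}\le e^{-j}\eta_j.$$
Lemma 2.1 applies with $\varepsilon=e^{-j}$, and its error term is at most $4$.

The law of $(S+G)/2$ is regular and supported in the unit ball. It gives a ball of radius $r$ mass at most $\min\{1,(2r/\delta)^d\}$, so it lies in $\mathcal F(\ell+1,(2/\delta)^{\ell+1})$. Proposition 5.1, applied to the perturbed experiment, therefore yields
$$I(S;W\mid B,BS,W\in E_j)\le\frac jt+C_\ell\Big[\log\frac1{\eta_j}+\log(2+j)\Big].$$

Let $\tau$ be the index of the class containing $W$. Then $\mathbb E\tau\le H(W)+1$. Comparison with a geometric law gives $H(\tau)\le\log(e\,\mathbb E\tau)$. By the chain rule and Jensen's inequality,
$$\mathcal I\le H(\tau)+\sum_j\eta_jI(S;W\mid B,BS,W\in E_j)\le\frac{\mathbb E\tau}t+C_\ell\big[H(\tau)+\log(2+\mathbb E\tau)\big].$$
This proves (2) for these priors.

For a general regular prior, apply (9) with $\alpha=k+\frac12<\ell$. The right side of (2) is increasing and concave in $H(W)$, so it can be averaged over $Z$. Lemma 2.2 then removes regularity. ∎

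## 7 Slabs, Perron trees, and the lower bounds

Both examples live in $\mathbb R^{\ell+1}$, and embedding gives every larger dimension. The kernel of $B$ is almost surely a line. Let $\mathbf e$ be a unit vector spanning it, with a random sign. It is uniform on the sphere and independent of $(S,W)$.

### 7.1 Sending one equation

The sender uses its $k$ equations to form one equation with $k$ prescribed coefficients. That equation has $\ell-k+2$ free parameters.

*Proof of (3).* Here $C$ depends only on $\ell$. Let $S$ be uniform on the unit ball of $\mathbb R^{\ell+1}$, and put $t=\ell-k+2$. Let $A'$ consist of the first $k$ columns of $A$. The first row of $A'^{-1}A$ is $v=(1,0,\dots,0,u)$ with $u\in\mathbb R^{t-1}$. The sender can compute $v$ and $y=\langle v,S\rangle$.

The first row of $A'^{-1}$ has norm equal to the reciprocal of the distance from the first column of $A'$ to the span of the others. That distance is the modulus of a standard Gaussian. Each coordinate of $u$ is therefore standard Cauchy, and $\mathbb P\{|v|>n\}\le C/n$.

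Fix a large $n$ and put $\delta=e^{-n}$. If $|v|>n$, send a blank symbol. Otherwise send $(u,y)$ rounded to $\delta\mathbb Z^t$, and write $(\hat v,\hat y)$ for the rounded equation. Counting grid points gives
$$H(W)\le tn+t\log n+C.$$

Given $(B,BS)$, the signal is uniform on a chord with direction $\mathbf e$ and length at least $2|\langle S,\mathbf e\rangle|$. Consider the event that $W$ is not blank, the chord has length at least $1/n$, and
$$|\langle\hat v,\mathbf e\rangle|\ge1/n,\qquad|\langle\hat v,S\rangle-\hat y|\le t\delta.$$
The last inequality holds for every nonblank message, and $|\hat v|\ge1$. The event thus has probability at least $1-C/n$. If $S$ and $W$ are instead made conditionally independent given $(B,BS)$, its probability is at most $2tn^2\delta$. Data processing gives
$$\mathcal I\ge\Big(1-\frac Cn\Big)\log\frac1{2tn^2\delta}-\log2\ge n-C\log n.$$
Since $H(W)\ge\mathcal I\ge n/2$ for large $n$, this proves (3). ∎

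### 7.2 A label visible only in a small range of directions

We now take $\ell=k$. The signal will carry a label that can be decoded from a small set of directions but is almost invisible from most others.

Fix $x_0>1$ and an integer $n\ge1$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair bits, and let $\zeta$ be independent and uniform on $[0,2^{-n}/n]$. Define
$$t_j=x_0+1-\frac{\min\{j,n\}}n,\qquad P_x=\sum_{j\ge1}\varepsilon_j2^{-j}(t_j-x).$$

**Lemma 7.1 (Compression and disjointness).**

(i) If $x_0\le x\le x_0+1$, then $P_x+\zeta$ lies in a deterministic set $F_x$ of length at most $8/n$.

(ii) If $x\le x_0-1$, then $P_x$ lies in $[0,x_0+1-x]$ and has density at most $1/(x_0-x)$.

*Proof.* For (i), take the least $1\le j\le n$ with $|t_j-x|\le1/n$. The first $j$ terms have at most $2^j$ possible sums. The remaining terms total at most
$$\sum_{i>j}2^{-i}\,\frac{i-j+1}n=\frac{3\cdot2^{-j}}n$$
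in absolute value, and $\zeta\le2^{-j}/n$. Let $F_x$ be the union of the intervals of radius $4\cdot2^{-j}/n$ about those sums.

For (ii), the weights $t_j-x$ are positive and nonincreasing. Thus $2^{-j}(t_j-x)\ge\sum_{i>j}2^{-i}(t_i-x)$. Given the first $n$ bits, $P_x$ is uniform on an interval of length $2^{-n}(x_0-x)$. The preceding inequality shows that these $2^n$ intervals have disjoint interiors. ∎

*Proof of the lower bound in Theorem 1.2.* Let $X$ be standard Cauchy. Choose $x_0>1$ so large that
$$\beta:=\mathbb P\{X\le x_0-1\}>\theta,$$
and put $\eta=\mathbb P\{x_0\le X\le x_0+1\}>0$. Constants below depend only on $k$ and $\theta$.

For an integer $N\ge2$, set $n=N^2$. Independently of each other and of the variables above, let $U$ be uniform on $\{1,\dots,N\}$ and $V$ uniform on $[0,1]^{k-1}$. For shifts $v_1,\dots,v_N\in[0,1]$ to be chosen, define
$$S=(\sigma_1,\sigma_2,V),\qquad\sigma_1=\sum_j\varepsilon_j2^{-j},\qquad\sigma_2=\sum_j\varepsilon_j2^{-j}t_j+\zeta+v_U.$$

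Write $\mathbf e=(e_1,e_2,e')$. The slope $x=e_2/e_1$ is standard Cauchy. Given $B$, observing $BS$ is equivalent to observing
$$\pi_x=\sigma_2-x\sigma_1=P_x+\zeta+v_U,\qquad V'=V-\sigma_1e'/e_1.$$
The same description applies to $A$, with an independent slope $x_A$.

*The analyst's information.* If $x\le x_0-1$, Lemma 7.1(ii) places $\pi_x$ in an interval of length $x_0-x+3$. It also shows that the differential entropy of $\pi_x$ given $U$ is at least $\log(x_0-x)$. Hence $I(U;\pi_x)\le\log4$ for such $x$. For other $x$, use $I(U;\pi_x)\le\log N$.

Given $B$, the vector $V'$ lies in a box with sides at most $1+1/|e_1|$. Given also $(U,\sigma_1,\sigma_2)$, it is uniform on a unit cube. It therefore adds at most $(k-1)\mathbb E\log(1+1/|e_1|)\le C$ nats. For every choice of shifts, we obtain
$$H(U\mid B,BS)\ge\beta\log N-C.\tag{24}$$

*The message.* Call the sender active if $x_A\in[x_0,x_0+1]$. An inactive sender sends a blank. An active sender sends the least $i$ for which $\pi_{x_A}-v_i\in F_{x_A}$. The index $U$ always qualifies.

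If the shifts are independent and uniform on $[0,1]$, each other index qualifies with probability at most $8/n$. We can therefore fix shifts for which the error probability, given activity, is at most $8/N$. Fano's inequality gives
$$H(U\mid W,\text{active})\le\log2+\frac{8\log N}N\le4.$$

Activity is determined by $W$ and is independent of $(U,S,B)$. Also, $W$ is independent of $U$ given $(S,B)$. Hence (24) gives
$$\mathcal I\ge I(U;W\mid B,BS)=\eta\,I(U;W\mid B,BS,\text{active})\ge\eta\beta\log N-C.$$
Since $H(W)\le\eta\log N+\log2$,
$$\mathcal I-\theta H(W)\ge\eta(\beta-\theta)\log N-C.$$

Finally, $\sigma_1$ is uniform on $[0,1]$, so $S$ has density at most $n2^n$. Its support lies in a ball of radius $x_0+k+3$ about the origin. After rescaling, the prior belongs to $\mathcal F(k+1,CN^22^{N^2})$. For large $L$, the choice $N=\lfloor\sqrt{\log L}\rfloor$ places it in $\mathcal F(k+1,L)$. Since $\log N\sim\frac12\log\log L$, the lower bound follows. ∎

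Theorem 1.2 and the trivial bound $\mathcal I\le H(W)$ give $\theta^*(k,k)=1$. Monotonicity in $\ell$ extends this to $\ell<k$, and Theorem 1.1 gives the rest of (4).

## 8 The streaming bound

Theorem 1.3 holds for every prior, so it applies to the posterior at each state, however rare that state is.

*Proof of Corollary 1.4.* For (i), let $C$ be the constant of Theorem 1.3. Choose an integer $\lambda\ge4$ with $C\lambda^{-1/4}\le\gamma/3$. Put $k=\lceil C_2\sqrt M\rceil$, with $C_2=C_2(\gamma)$ so large that
$$\frac M{k^2}\le\frac\gamma3,\qquad\frac{C\log(\lambda k)}k\le\frac\gamma3.$$
By monotonicity it suffices to treat $\ell=\lambda k$. Divide the stream into $\lceil T/k\rceil$ blocks of $k$ rows, adding ignored rows at the end.

Given the state $V$ entering a block, the state $V'$ leaving it is the message of a block experiment with entropy at most $M$. The chain rule and Theorem 1.3 give
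$$I(S;V'\mid B,BS)-I(S;V\mid B,BS)\le I(S;V'\mid V,B,BS)\le(\tfrac12+\gamma)k.$$
The initial information is zero. Summing gives the bound $(\frac12+\gamma)(T+k)$, which proves (i).

For (ii), keep $\ell=\lambda k$. If $d<2\ell$, the volume bound $|\mathcal K|\le\epsilon^{-d}$ makes the claim trivial. Otherwise take $S=U+\epsilon G$. Here $U$ is uniform on $\mathcal K$, and $G$ is independent and uniform on the unit ball of a fixed $2\ell$-dimensional subspace.

For an independent copy $G'$, we have $\mathbb P\{|G-G'|\le r\}\le r^{2\ell}$, and hence $\mathbb E|G-G'|^{-\ell}\le2$. By Plancherel's theorem, the density $f_B$ of $BG$ given $B$ satisfies
$$\mathbb E\int f_B^2=(2\pi)^{-\ell/2}\,\mathbb E|G-G'|^{-\ell}\le2(2\pi)^{-\ell/2}.$$
Jensen's inequality bounds the differential entropy of $BG$ given $B$ below by $\frac\ell2\log2\pi-\log2$. That of $BS$ given $B$ is at most $\frac\ell2\log(8\pi e)$, since $|S|\le2$. Thus
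$$I(U;B,BS)\le\ell\log(2\sqrt e/\epsilon)+\log2.$$

A successful output lies within $2\epsilon$ of $U$ and so identifies it. Fano's inequality and the chain rule give
$$(1-\delta)\log|\mathcal K|-\log2\le I(U;V_T)\le I(U;B,BS)+I(S;V_T\mid B,BS).$$
Part (i) completes the proof. ∎
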